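# Sharp Thresholds for Low-Rank Recovery and Monotone Properties of Random Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex heuristics for separating a low-rank matrix from structured noise tend to pass abruptly from success to failure as the rank grows. Proofs of this behavior have used special features of the noise model or measurement ensemble. We show that none are needed when the low-rank matrix is positive semidefinite with a uniformly distributed column space.**

**For every linear noise model, the probability that trace minimization recovers an $n\times n$ matrix of corank $k$ rises from near zero to near one within $O(\sqrt{\min\{k_*,n+1-k_*\}})$ of a critical corank $k_*$. The reason is geometric: the same holds for every monotone property of subspaces of $\mathbb R^n$. When $k_*$ and $n-k_*$ tend to infinity we identify the slowest possible transition. It is a normal distribution function with variance $2k_*(n-k_*)/n$, attained by the property of meeting a circular cone.**

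**For rectangular matrices with independent uniform singular vectors, we show that nuclear norm minimization has a transition of width $O(\sqrt{r_*+1})$ around a critical rank $r_*$, for every linear measurement map. Our results bound the width of these transitions. They do not give a formula for their location.**

## I. Introduction

Experiments with convex methods for low-rank recovery usually show a region where the method almost always works, a region where it almost never does, and a thin boundary between them. Saunderson, Parrilo and Willsky [1] found such a boundary for diagonal and low-rank decompositions. They hoped for a conceptual explanation that would also apply to other structured, non-isotropic measurement ensembles.

In this paper we explain why the boundary is thin. We keep their random model for the signal and remove every assumption on the structure of the noise except linearity.

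### A. The Frisch scheme with a general noise model

Suppose we observe a covariance $X=D+L$, where $L\succeq0$ is the signal covariance and its column space $\mathcal U\subset\mathbb R^n$ is the signal subspace. All we know about the noise covariance $D$ is that it lies in a given nonzero linear space $\mathcal N$ of symmetric matrices, the *noise model*.

The Frisch scheme takes $\mathcal N$ to be the diagonal matrices. Other choices describe block diagonal noise, Toeplitz noise, or noise correlated along a graph. Taking $\mathcal N$ to be the kernel of a linear map gives the problem of recovering $L$ from arbitrary linear measurements.

### B. Trace minimization

The analogue of minimum trace factor analysis is

$$\min_{D,L}\ \operatorname{tr}(L)\quad\text{s.t.}\quad X=D+L,\ \ L\succeq0,\ \ D\in\mathcal N.\tag{1}$$

Following [1], [2], we call $\mathcal U$ *recoverable* if $(D,L)$ is the unique optimum of (1) whenever $D\in\mathcal N$ and $L\succeq 0$ has column space $\mathcal U$.

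*Problem 1:* Let $p_k$ be the probability that a uniformly distributed subspace of codimension $k$ is recoverable. For which noise models does $p_k$ have a sharp threshold, and how wide can the transition be?

One might expect to need an incoherence or symmetry assumption, because the corresponding statement for sparse vectors is false. If we measure every coordinate but the first, $\ell_1$ minimization recovers a vector with a random support of size $s$ with probability $1-s/n$.

### C. Geometric interpretation

A *monotone property* is a family $\mathcal P$ of subspaces of $\mathbb R^n$ such that $\mathcal V\in\mathcal P$ and $\mathcal V\subset\mathcal V'$ imply $\mathcal V'\in\mathcal P$. We always assume that $\mathcal P$ is measurable in each dimension, contains $\mathbb R^n$, and does not contain $\{0\}$.

Recoverability of $\mathcal V^\perp$ is a monotone property of $\mathcal V$. For diagonal noise it says that an ellipsoid passes through the $n$ rows of a basis matrix of $\mathcal V$ [2]. So Problem 1 is a special case of the following.

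*Problem 2:* Let $p_k$ be the probability that a uniformly distributed subspace of dimension $k$ has a given monotone property. How slowly can $p_k$ increase?

### D. Earlier work

For diagonal noise, the threshold $n\sim k^2/4$ conjectured in [1] was recently established [3], [4], [5], after an approximate version in [6]. Guarantees for other structured ensembles are typically sufficient conditions, accurate up to constants or logarithms [7], [8].

Amelunxen, Lotz, McCoy and Tropp [9] proved that the property of meeting a fixed *convex* cone has a sharp threshold, located by the statistical dimension of the cone. McCoy and Tropp [10] refined the width. This explains the transitions observed for Gaussian measurements [11]. It does not address Problem 1, because rotating $\mathcal U$ in $\mathbb R^n$ is very different from rotating $\mathcal N$ in the space of matrices.

For monotone properties of finite sets, sharp thresholds require further hypotheses [12], [13]. Rossman [14] showed that none are required for subspaces over a finite field. We know of no earlier counterpart for real subspaces.

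### E. Our results

In either problem, put

$$k_*=\min\{k:p_k\ge\tfrac12\},\qquad w=\min\{k_*,n+1-k_*\},\qquad \sigma^2=\frac{2k_*(n-k_*)}{n}.$$

Let $\Phi$ be the standard normal distribution function. Throughout, $c$ and $C$ denote positive absolute constants, and bounds are asserted whenever the indices are in range.

*Theorem 1 (Trace minimization):* For every noise model, the probabilities in Problem 1 satisfy the following.

(a) For every integer $s\ge1$,
$$p_{k_*-s}\le e^{-cs^2/(w+s)}\qquad\text{and}\qquad 1-p_{k_*+s}\le e^{-cs^2/(w+s)}.$$

(b) Along any sequence of instances with $w\to\infty$, and for every fixed $x>0$,
$$\limsup\, p_{k_*-\lceil x\sigma\rceil}\le\Phi(-x)\qquad\text{and}\qquad\liminf\, p_{k_*+\lceil x\sigma\rceil}\ge\Phi(x).$$

*Theorem 2 (Monotone properties):* Conclusions (a) and (b) hold for the probabilities in Problem 2, for every monotone property.

The next result shows that Theorem 2(b) is exact in every regime. It also shows that the width in Theorem 1 has the right order in every regime, and the right constant at low rank. We write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$.

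*Theorem 3 (Optimality):* Suppose $k_0$ and $n-k_0$ tend to infinity, and let $\sigma_0^2=2k_0(n-k_0)/n$.

(a) For a unit vector $e$, the monotone property $\|P_{\mathcal V}e\|^2>k_0/n$ has $p_{k_0+\lceil x\sigma_0\rceil}\to\Phi(x)$ for all real $x$.

(b) There are noise models and numbers $\sigma_1$, eventually at least $\sigma_0/6$, with $p_{k_0+\lceil x\sigma_1\rceil}\to\Phi(x)$ for all real $x$. If $n-k_0=o(n)$, then $\sigma_1/\sigma_0\to1$.

For rectangular matrices we consider

$$\min_L\ \|L\|_*+h(L-L_0),\tag{2}$$

where $h:\mathbb R^{n_1\times n_2}\to\mathbb R\cup\{\infty\}$ is a fixed lower semicontinuous convex function, finite at zero. Taking $h$ to be zero on the kernel of a measurement map and infinite elsewhere gives nuclear norm minimization. Taking $h(H)=\gamma\|Z-H\|_1$ gives sparse and low-rank decomposition [15] with an arbitrary fixed corruption $Z$.

*Theorem 4 (Nuclear norm minimization):* Let $L_0$ have rank $r$, with left and right singular vectors forming independent uniform orthonormal frames. Let $q_r$ be the probability that $L_0$ is the unique optimum of (2). Either $q_r=0$ for all $r$, or $r_*=\max\{r:q_r\ge\frac12\}$ is defined and, for every integer $s\ge1$,

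$$q_{r_*+s}\le Ce^{-cs/\sqrt{r_*+s}}\qquad\text{and}\qquad 1-q_{r_*-s}\le Ce^{-cs/\sqrt{r_*+s}}.$$

### F. Outline

Section II deduces Theorem 1 from Theorem 2 and records other consequences. Section III proves Theorem 2(a). Section IV proves Theorems 2(b) and 3, and Section V proves Theorem 4.

## II. Relating recovery and monotone properties

### A. Recoverability is monotone

*Proposition 1:* A subspace $\mathcal U$ is not recoverable if and only if some nonzero $H\in\mathcal N$ satisfies $\operatorname{tr}H\le0$ and $P_{\mathcal U}+H\succeq0$. In that case recovery fails for every $L$ with column space $\mathcal U$. The family $\{\mathcal V:\mathcal V^\perp\text{ is recoverable}\}$ is a monotone property.

*Proof:* Recovery of $(D,L)$ fails exactly when some nonzero $H\in\mathcal N$ has $\operatorname{tr}H\le0$ and $L+H\succeq0$. Each of $L$ and $P_{\mathcal U}$ dominates a positive multiple of the other, so rescaling $H$ gives the first two claims. The condition on $\mathcal U$ is semialgebraic and is preserved when $\mathcal U$ grows. It holds for $\mathbb R^n$ and not for $\{0\}$. ∎

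Theorem 1 therefore follows from Theorem 2.

### B. Other consequences

*1) Correlated loadings:* Theorem 1 also holds when $\mathcal U$ is spanned by $n-k$ independent $N(0,\Sigma)$ vectors, for any $\Sigma\succ0$. Indeed, the map $\mathcal U\mapsto\Sigma^{1/2}\mathcal U$ preserves inclusion.

*2) One experiment locates the threshold:* Add independent Gaussian vectors one at a time, and let $\hat k$ be the first time their span has the property. Since $\Pr(\hat k\le k)=p_k$, Theorem 2 and dominated convergence give $\mathbb E(\hat k-k_*)^2\le(1+o(1))\sigma^2$ as $w\to\infty$.

*3) Uniform and nonconvex recovery:* Let $\mathcal S\subset\mathbb R^n$ be a Borel class of signals and $\rho$ a Borel penalty. Minimizing $\rho$ recovers *all* signals in $\mathcal S$ exactly when the kernel of the measurement matrix misses
$$T=\{y\ne0:\rho(x+y)\le\rho(x)\text{ for some }x\in\mathcal S\}.$$
If $T$ is nonempty, meeting $T$ is a monotone property. (It is analytic, hence measurable.) The kernel of a Gaussian matrix is uniformly distributed, so Theorem 2 applies to the number of Gaussian measurements. This includes uniform recovery of sparse vectors by $\ell_p$ minimization for any $0<p\le1$.

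## III. Deleting one Gaussian vector

Let $G$ have independent standard Gaussian columns $g_1,\dots,g_k\in\mathbb R^n$, and let $\mathcal V_j$ be the span of the first $j$. Put

$$f(G)=\mathbf 1\{\mathcal V_k\in\mathcal P\},\qquad \Delta=p_k-p_{k-1},$$

and let $E$ denote averaging over the last column. By monotonicity, $Ef=1$ whenever $\mathcal V_{k-1}\in\mathcal P$. Hence, in the $L^2$ norm,

$$\Delta\ge\|f\|^2-\|Ef\|^2=\|f-Ef\|^2.\tag{3}$$

We show that resampling one column disturbs $f$ at least as much as slightly perturbing all of them. Klartag and Regev [16] used a related comparison between the spherical Radon transform and a noise operator.

### A. Invariant functions

Call $\varphi$ *invariant* if $\varphi(GO)=\varphi(G)$ for all $O\in O(k)$. The function $f$ is invariant. Taking $O=-I$ shows that the Hermite expansion of an invariant function has only even degrees. We write $\varphi_d$ for its component of degree $2d$, which is again invariant. The operator $E$ preserves degrees.

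*Lemma 1 (Dependence on the last column):* Let $\varphi=\varphi_d$ be invariant, with $d\ge1$ and $\|\varphi\|=1$. Then

$$\|E\varphi\|^2\le\lambda_{k,d}:=\prod_{m=0}^{d-1}\frac{k-1+2m}{k+2m}\le e^{-d/(k+2d)}.\tag{4}$$

If $\varphi^{\ge4}$ is the part of $\varphi$ of Hermite degree at least four in the last column, then

$$\frac d{k+3d}\le\|\varphi-E\varphi\|^2\le\frac dk,\qquad\|\varphi^{\ge4}\|^2\le\frac{3d^2}{k^2}.\tag{5}$$

*Proof:* Functions of pure degree $2d$ correspond isometrically to symmetric tensors in $(\mathbb R^n)^{\otimes2d}\otimes(\mathbb R^k)^{\otimes2d}$. Under this correspondence $E$ acts as $I\otimes Q^{\otimes2d}$, where $Q$ projects onto the first $k-1$ coordinates [17]. Expanding in a basis of the first factor, it suffices for (4) to show that $\|Q^{\otimes2d}x\|^2\le\lambda_{k,d}\|x\|^2$ for every $O(k)$-invariant tensor $x$.

By the first fundamental theorem of invariant theory, $x=\sum_\pi a_\pi\delta_\pi$. Here $\pi$ runs over pairings of $2d$ points and $\delta_\pi$ is the corresponding product of Kronecker deltas. Let $\Gamma(z)$ be the matrix with entries $z^{\ell(\pi,\pi')}$, where $\ell(\pi,\pi')$ counts the loops in $\pi\cup\pi'$. Then
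$$\|x\|^2=a^T\Gamma(k)a,\qquad\|Q^{\otimes2d}x\|^2=a^T\Gamma(k-1)a.$$

It is known [18], [19] that the matrices $\Gamma(z)$ have common orthogonal eigenspaces, indexed by partitions $\mu$ of $d$. The eigenvalues are
$$\prod_{(i,j)\in\mu}(z+2j-i-1),$$
where $(i,j)$ is the box in row $i$ and column $j$.

If $\mu$ has at least $k$ rows, the eigenvalue of $\Gamma(k-1)$ is zero, while $\Gamma(k)\succeq0$. Otherwise all factors are positive at $z=k-1$. Listing the boxes row by row, the $(m+1)$st has $2j-i-1\le2m$. So the ratio of the eigenvalues at $k-1$ and $k$ is at most $\lambda_{k,d}$. This proves (4), and $1-e^{-y}\ge y/(1+y)$ gives the lower bound in (5).

Let $b_\nu$ be the squared norm of the part of degree $\nu$ in the last column. Invariance under changing the sign of that column gives $b_\nu=0$ for odd $\nu$. Invariance under permuting columns gives $\sum_\nu\nu b_\nu=2d/k$. Therefore
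$$\sum_{\nu\ge2}b_\nu+\sum_{\nu\ge4}b_\nu\le d/k.$$
Together with the lower bound, this gives both upper bounds in (5). ∎

### B. Proof of Theorem 2(a)

Let $G'$ be an independent copy of $G$, and define

$$\mathrm{RS}(\theta)=\Pr\big(f(G)\ne f(G\cos\theta+G'\sin\theta)\big)=2\sum_d(1-\cos^{2d}\theta)\|f_d\|^2.\tag{6}$$

Borell's theorem [20] states that, for $0\le\theta\le\pi/2$, halfspaces minimize this probability among sets of given Gaussian measure. If $p_k=\Phi(a)$, evaluating it for a halfspace gives

$$\mathrm{RS}(\theta)\ge\frac1\pi\int_0^\theta e^{-a^2/(1+\cos t)}\,dt.\tag{7}$$

Write $\bar p=\min\{p,1-p\}$ and $w_k=\min\{k,n+1-k\}$. Put $\psi_m(p)=\bar p\min\{1,\sqrt{\log(1/\bar p)/m}\}$, with value zero when $\bar p=0$.

*Proposition 2:* For $1\le k\le n$ and either choice of $p\in\{p_{k-1},p_k\}$, we have $\Delta\ge c\,\psi_{w_k}(p)$.

*Proof:* We first show that $\Delta\ge c\psi_k(p_k)$, and may assume $0<p_k<1$. Let $u$ be uniform on the unit sphere of $\mathbb R^k$ and let $\theta=\arcsin|u_1|$. The moments of the beta distribution give $\mathbb E\cos^{2d}\theta=\lambda_{k,d}$. So (3), (4) and (6) yield
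$$\Delta\ge\tfrac12\,\mathbb E\,\mathrm{RS}(\theta).$$

By the Paley–Zygmund inequality, $\theta\ge(2k)^{-1/2}$ with probability at least $1/12$. The integrand in (7) is at least $ce^{-a^2/2}$ for $t\le1/(1+|a|)$. Hence
$$\Delta\ge ce^{-a^2/2}\min\{k^{-1/2},(1+|a|)^{-1}\}.$$
The standard estimates $e^{-a^2/2}\asymp(1+|a|)\bar p_k$ and $1+|a|\asymp\sqrt{\log(1/\bar p_k)}$ give the claim.

The *dual* property $\{\mathcal V:\mathcal V^\perp\notin\mathcal P\}$ is monotone, with probabilities $1-p_{n-k}$. Applying the claim to it gives $\Delta\ge c\psi_{n+1-k}(p_{k-1})$.

It remains to interchange the two endpoints $p$ and $p'$. If $\Delta>\bar p/2$ the proposition is immediate. Otherwise $\psi_m(p')\ge\psi_m(p)/4$ for every $m$. ∎

Now fix $s$, put $m=w+s$, and let $c_1\le1$ be the constant in Proposition 2. Define either $y_i=-\log(1-p_{k_*+i})$ or $y_i=-\log p_{k_*-1-i}$. In both cases $y_0\ge\log2$ and
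$$y_{i+1}\ge y_i+c_1\min\{1,\sqrt{y_i/m}\}\qquad(i<s).$$
Induction gives $y_i\ge c_1^2(i+1)^2/(9m)$. Taking $i=s$ in the first case and $i=s-1$ in the second proves Theorem 2(a). ∎

## IV. The slowest transition

Let $\mathcal I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function. It is concave and symmetric about $1/2$, and satisfies $\mathcal I\mathcal I''=-1$ and $\mathcal I(p)\le\sqrt{p(1-p)}$. Put $\sigma(k)^2=2k(n-k)/n$.

*Proposition 3:* As $w_k\to\infty$, uniformly over $n$ and over monotone properties,
$$\sigma(k)\,(p_k-p_{k-1})\ge\mathcal I(p_k)-o(1).$$

The idea is to reveal the Gaussian vectors one at a time and follow the conditional probability of success. An unlucky vector is never worse than no vector, so each change in this probability is bounded below. By Lemma 1 each change is also nearly a quadratic form in the new vector. A centered quadratic form that is bounded below by $-1$ has variance at most $2$, and this is the $2$ in $\sigma^2$.

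### A. Quadratic forms

*Lemma 2:* Let $A$ be symmetric, $g$ standard Gaussian and $0<\delta<1$. Then
$$\Pr\big(g^TAg-\operatorname{tr}A\le-(1-\delta)\|A\|_F\big)\ge c\sqrt\delta.$$

*Proof:* We may assume $\|A\|_F=1$. Put $t=1-\delta$. Under the law $N(0,I-tA)$, the variable $Y=g^TAg-\operatorname{tr}A+t$ is a centered quadratic form, so $\mathbb EY^4\le15(\mathbb EY^2)^2$. Hölder's inequality then gives $\Pr(Y\le0)\ge1/60$ under this law.

The density of this law relative to $N(0,I)$ has second moment
$$\det(I-t^2A^2)^{-1/2}\le(1-t^2)^{-1/2}\le\delta^{-1/2}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### B. Proof of Proposition 3

The claim is trivial if $\sigma(k)\Delta\ge1/2$. Otherwise $\mathcal I(p_{k-1})=\mathcal I(p_k)+o(1)$, so by duality we may assume that $k\le(n+1)/2$ and $\Delta\le k^{-1/2}$.

Fix $0<\delta<1/4$ and put $J=\lfloor(1-\delta)k\rfloor$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ and may depend on $\delta$ only. Let $\mathcal F_j$ be generated by $g_1,\dots,g_j$, and define
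$$M_j=\mathbb E[f\mid\mathcal F_j],\qquad\xi_j=M_j-M_{j-1}.$$
Each $M_j$ depends only on $\mathcal V_j$, so it is an invariant function of $j$ columns.

*1) The outcome is nearly decided at time $J$:* Put $\Theta(t)=\sum_d\min\{1,td\}\|f_d\|^2$. By (3) and (5), $\Theta(1/k)\le4\Delta$. By (6), $\mathrm{RS}(\theta)\asymp\Theta(\theta^2)$ for $0<\theta\le1$.

Splitting a rotation into $m$ equal steps gives $\mathrm{RS}(\theta)\le m\,\mathrm{RS}(\theta/m)$, as in [21]. With $\theta=\sqrt t$ and $m=\lceil\sqrt{tk}\rceil$ we obtain
$$\Theta(t)\le C\sqrt{tk}\,\Delta\le C\sqrt t\qquad(1/k\le t\le1).$$

The Efron–Stein inequality and (5), applied to each degree, give
$$\mathbb E\,M_J(1-M_J)=\|f-M_J\|^2\le\Theta\big((k-J)/k\big)\le C\sqrt\delta.\tag{8}$$

*2) The increments are nearly quadratic:* Applying (4) a total of $k-J$ times gives
$$\|(M_J)_d\|^2\le e^{-\delta d'/3}\|f_d\|^2,\qquad d'=\min\{d,k\}.$$
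Separate the part of $\xi_J$ of degree two in $g_J$:
$$\xi_J=g_J^TAg_J-\operatorname{tr}A+R,\qquad A=\tfrac12\,\mathbb E\big[M_J(g_Jg_J^T-I)\mid\mathcal F_{J-1}\big].$$
Since $J\ge k/2$, the bounds (5) give
$$\|(\xi_J)_d\|^2\le\frac{2d'}ke^{-\delta d'/3}\|f_d\|^2,\qquad\|R_d\|^2\le\frac{12d'^2}{k^2}e^{-\delta d'/3}\|f_d\|^2.$$
Consequently
$$2\,\mathbb E\|A\|_F^2\le\mathbb E\xi_J^2=O(k^{-1}),\qquad\mathbb ER^2=O(k^{-2}),\qquad\mathbb E|\xi_J|^3=o(k^{-1}).\tag{9}$$

To see the last estimate, write $\xi_J=\xi'+\xi''$, where $\xi'$ contains the components with $d\le m$. Because $|\xi_J|\le1$, we have $|\xi_J|^3\le8|\xi'|^3+4\xi''^2$. For fixed $m$, Gaussian hypercontractivity gives $\mathbb E|\xi'|^3=O_m(k^{-3/2})$. Moreover, for $k>m$, we have $k\,\mathbb E\xi''^2\le2\sup_{d>m}de^{-\delta d/3}$, which tends to zero as $m\to\infty$.

*3) Monotonicity bounds the quadratic form:* The span of all columns other than $g_J$ lies in $\mathcal V_k$. Hence $M_J\ge\Pr(\mathcal V_{k-1}\in\mathcal P\mid\mathcal F_{J-1})$. Equivalently,
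$$\xi_J\ge-Z,\qquad Z=\Pr(\mathcal V_k\in\mathcal P,\ \mathcal V_{k-1}\notin\mathcal P\mid\mathcal F_{J-1}).$$
By Lemma 2, given $\mathcal F_{J-1}$, the inequality $R\ge(1-\delta)\|A\|_F-Z$ holds with probability at least $c\sqrt\delta$. Since $\mathbb EZ=\Delta$, it follows that
$$(1-\delta)\,\mathbb E\|A\|_F\le\Delta+\frac{\mathbb E|R|}{c\sqrt\delta}=\Delta+O(k^{-1}).\tag{10}$$

*4) Earlier increments are smaller:* Let $j\le J$. By symmetry of the columns, $\xi_j$ is obtained from $\xi_J$ by averaging over $g_j,\dots,g_{J-1}$ and renaming $g_J$ as $g_j$. Thus $\mathbb E|\xi_j|^3\le\mathbb E|\xi_J|^3$, and
$$v_j:=\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]\le2\|A_j\|_F^2+\mathbb E[R^2\mid\mathcal F_{j-1}],\qquad A_j=\mathbb E[A\mid\mathcal F_{j-1}].$$

The variable $M_J$ depends on $g_J$ only through the direction of its projection onto $\mathcal V_{J-1}^\perp$. So $A$ is traceless and supported on $\mathcal V_{J-1}^\perp$, and $A_j$ is traceless and supported on $\mathcal V_{j-1}^\perp$. These spaces have dimensions $a=n-J+1$ and $b=n-j+1\ge k$.

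Condition on $\mathcal F_{j-1}$ and suppose $A_j\ne0$. Let $\zeta$ be the norm of the projection of $A_j/\|A_j\|_F$ onto the traceless matrices supported on $\mathcal V_{J-1}^\perp$. The traceless symmetric matrices form an irreducible representation of $SO(b)$, so Schur's lemma gives
$$\mathbb E[\zeta^2\mid\mathcal F_{j-1}]=\frac{(a-1)(a+2)}{(b-1)(b+2)}\le\gamma_j^2,\qquad\gamma_j:=\frac{n-J+3}{n-j+3}.$$
Also $\zeta$ is a 2-Lipschitz function of a uniform rotation of $\mathcal V_{j-1}^\perp$. By the Poincaré inequality on $SO(b)$, its conditional variance is at most $C/k$.

Define the martingale $Y_j=\mathbb E[\|A\|_F\mid\mathcal F_j]$. Then
$$\|A_j\|_F\le\mathbb E\big[\zeta\|A\|_F\mid\mathcal F_{j-1}\big]\le\gamma_jY_{j-1}+Ck^{-1/2}\,\mathbb E\big[\|A\|_F^2\mid\mathcal F_{j-1}\big]^{1/2}.$$
Squaring and using (9), we find $\mathcal F_{j-1}$-measurable errors $\eta_j\ge0$ such that
$$v_j\le2\gamma_j^2Y_{j-1}^2+\eta_j,\qquad\mathbb E\eta_j=O(k^{-3/2}).\tag{11}$$

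Put $t_j=2\sum_{i\le j}\gamma_i^2$. Comparison with a telescoping sum gives
$$t_J\le\frac{2J(n-J+3)^2}{(n-J+2)(n+2)}\le(1+o(1))\,\sigma(k)^2.\tag{12}$$

*5) An isoperimetric submartingale:* We adapt the martingale proof of Bobkov's inequality in [22]. Put
$$\tilde M_j=\delta+(1-2\delta)M_j,\qquad\Psi_j=\big(\mathcal I(\tilde M_j)^2+t_jY_j^2\big)^{1/2}.$$
The function $\mathcal I$ is smooth on $[\delta,1-\delta]$. Taylor's theorem, the identity $\mathcal I\mathcal I''=-1$ and the inequality $x^2\ge y^2+2y(x-y)$ give
$$\mathbb E[\mathcal I(\tilde M_j)\mid\mathcal F_{j-1}]^2\ge\mathcal I(\tilde M_{j-1})^2-v_j-O(1)\,\mathbb E[|\xi_j|^3\mid\mathcal F_{j-1}].$$

By convexity of the Euclidean norm, (9) and (11),
$$\mathbb E[\Psi_j\mid\mathcal F_{j-1}]^2\ge\mathbb E[\mathcal I(\tilde M_j)\mid\mathcal F_{j-1}]^2+t_jY_{j-1}^2\ge\Psi_{j-1}^2-\eta_j',$$
where $\eta_j'\ge0$ and $\mathbb E\eta_j'=o(1/k)$, uniformly in $j\le J$. Since $\Psi_{j-1}\ge\mathcal I(\delta)$, this implies $\mathbb E\Psi_j\ge\mathbb E\Psi_{j-1}-o(1/k)$. Summing over $j$,
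$$\mathcal I(p_k)\le\Psi_0\le\mathbb E\,\mathcal I(\tilde M_J)+\sqrt{t_J}\,\mathbb E\|A\|_F+o(1).$$

We have $\mathcal I(\tilde M_J)^2\le M_J(1-M_J)+\delta$. So (8), (10) and (12) give
$$\mathcal I(p_k)\le C\delta^{1/4}+\frac{\sigma(k)\Delta}{1-\delta}+o(1).$$
As $\sigma(k)\Delta$ is bounded and $\delta$ is arbitrary, the proposition follows. ∎

### C. Proof of Theorem 2(b)

Since $\sigma\asymp\sqrt w$, we have $\sigma(k)=(1+o(1))\sigma$ uniformly for $|k-k_*|\le x\sigma+1$. If also $p_k\in[\Phi(-x),\Phi(x)]$, Proposition 3 and continuity of $\mathcal I$ give
$$\Phi^{-1}(p_k)-\Phi^{-1}(p_{k-1})=\int_{p_{k-1}}^{p_k}\frac{dp}{\mathcal I(p)}\ge\frac{1-o(1)}\sigma.$$
Sum this upward from $p_{k_*}\ge\frac12$ and downward from $p_{k_*-1}<\frac12$. If the sequence leaves $[\Phi(-x),\Phi(x)]$ before reaching the required index, the desired bound already holds. ∎

### D. Proof of Theorem 3

If $\mathcal V$ is a uniform $j$-dimensional subspace of $\mathbb R^N$, then $\|P_{\mathcal V}e\|^2$ has the $\mathrm{Beta}(j/2,(N-j)/2)$ law. So $N\|P_{\mathcal V}e\|^2$ has mean $j$ and variance $2j(N-j)/(N+2)$. It is asymptotically normal when $j$ and $N-j$ tend to infinity. This proves (a).

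For (b), put
$$r_0=n-k_0,\qquad j_0=\big\lfloor\tfrac1{10}k_0\sqrt{r_0/n}\big\rfloor,\qquad b=k_0-j_0,\qquad N=j_0+r_0.$$
Let $t=j_0/N$ and $\sigma_1^2=2j_0r_0/N$. Then $\sigma_1^2\ge\min\{j_0,r_0\}\ge\min\{k_0,r_0\}/15-1$, and $\sigma_1^2\sim2r_0$ if $r_0=o(n)$. So $\sigma_1$ is as claimed. Fix a unit vector $e\in\mathbb R^N$ and take
$$\mathcal N=\{B\oplus\gamma(I-ee^T/t):\ B\text{ symmetric of size }b,\ \gamma\in\mathbb R\}.$$

Let $k=k_0+\lceil x\sigma_1\rceil$, $j=k-b$ and $r=n-k$. Write $\mathcal V=\mathcal U^\perp$ as the column space of a Gaussian matrix with row blocks $G_1$ and $G_2$ of sizes $b$ and $N$. Then
$$\mathcal V=\{(y,Ty+z):y\in\mathbb R^b,\ z\in\mathcal W\},\qquad\mathcal W=G_2\ker G_1,\qquad T=P_{\mathcal W^\perp}G_2G_1^\dagger.$$
The space $\mathcal W$ is uniform of dimension $j$, so $\beta=\|P_{\mathcal W}e\|^2$ satisfies $\Pr(\beta>t)\to\Phi(x)$.

Suppose $\beta>t$. Any $H$ as in Proposition 1 is positive semidefinite on $\mathcal V$. Since $I-ee^T/t$ is indefinite on $\mathcal W$, we must have $\gamma=0$. Then $B\succeq0$ and $\operatorname{tr}B\le0$, so $H=0$. Hence $\mathcal U$ is recoverable.

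Suppose instead that $N(t-\beta)\ge\sqrt{\sigma_1}$, an event whose probability tends to $1-\Phi(x)$. Take $\gamma=1$ and
$$B=-T^TT+\frac{T^Tee^TT}{t-\beta}+\frac Ib.$$
By Cauchy–Schwarz, $(e^TTy+e^Tz)^2/t\le(e^TTy)^2/(t-\beta)+\|z\|^2$, strictly so if $y=0\ne z$. Thus $H$ is positive definite on $\mathcal V$, and $P_{\mathcal U}+\epsilon H\succeq0$ for small $\epsilon>0$. It remains to check that $\operatorname{tr}H<0$.

Given $G_1$ and $\mathcal W$, the $r$ rows of $T$ in an orthonormal basis of $\mathcal W^\perp$ are independent $N(0,(G_1G_1^T)^{-1})$ vectors. Each column of $T$ therefore has squared norm distributed as a ratio $\chi^2_r/\chi^2_{j+1}$ of independent variables. It follows that $\|T\|_F^2/(br/j)\to1$ in $L^1$, and that $\mathbb E\|T^Te\|^2=br/(N(j-1))$. On the event in question,
$$\operatorname{tr}H\le-(1-o_{\Pr}(1))\,br/j+N+1.$$
Since $br_0/j_0\ge9\sqrt{nr_0}$ and $N\le1.1\sqrt{nr_0}$, this is negative outside an event of vanishing probability. ∎

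## V. Analysis of nuclear norm minimization

For (2), success depends on how the left and right singular vectors are matched, and not just on their spans. We therefore replace Lemma 1 by an estimate on the rotation group.

### A. Monotonicity

If $L=U\Sigma W^T$ is a compact singular value decomposition, call $S=UW^T$ the *sign* of $L$. Write $S'\le S$ if $S'=SP$, where $P$ is an orthogonal projection onto a subspace of the row space of $S$.

*Lemma 3:* Let $L'$ and $L$ have signs $S'\le S$. If (2) fails for $L_0=L'$, then it fails for $L_0=L$.

*Proof:* Choose $H\ne0$ with $\|L'+H\|_*+h(H)\le\|L'\|_*+h(0)$. With $|L|=(L^TL)^{1/2}$, we have $L-\epsilon L'=S(|L|-\epsilon|L'|)$, and the last factor is positive semidefinite for small $\epsilon>0$. So $\|L-\epsilon L'\|_*=\|L\|_*-\epsilon\|L'\|_*$. The triangle inequality and convexity of $h$ now give
$$\|L+\epsilon H\|_*+h(\epsilon H)\le\|L\|_*+h(0).\qquad∎$$

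In particular, success depends only on the sign, and $q_r$ is nonincreasing. The failing signs form a countable union of compact sets, so $q_r$ is well defined. Since $q_0\in\{0,1\}$, we may assume $q_0=1$.

### B. Rotations in a random plane

*Lemma 4:* Let $N\ge4$ and let $f:SO(N)\to\{0,1\}$ be measurable. Let $O$ be uniform, and let $R$ be an independent rotation by a uniform angle in a uniform plane. Then
$$\operatorname{Var}f(O)\le C\sqrt N\,\epsilon,\qquad\epsilon:=\Pr\big(f(RO)\ne f(O)\big).$$

*Proof:* Write the Peter–Weyl decomposition as $f=\sum_\pi f_\pi$, and let $\tau$ denote the normalized trace. If a random rotation $Q$, independent of $O$, has a conjugation-invariant law, then
$$\Pr\big(f(QO)\ne f(O)\big)=2\sum_\pi\big(1-\operatorname{Re}\mathbb E\,\tau\pi(Q)\big)\|f_\pi\|^2.\tag{13}$$

Fix a nontrivial $\pi$. Put $X_{ab}=d\pi(e_ae_b^T-e_be_a^T)$, $\alpha=-\tau X_{12}^2$ and $\beta=\tau X_{12}^4$. The Casimir operator $-\sum_{a<b}X_{ab}^2$ is the scalar $\kappa=\binom N2\alpha$. In terms of the highest weight $\mu$, it equals $\sum_i\mu_i(\mu_i+N-2i)$, so $\kappa\ge N-1$.

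*1) A fourth moment bound:* Let $A_1,\dots,A_4$ be $X_{13},X_{14},X_{23},X_{24}$. Then $A_1$ commutes with $A_4$, and $A_2$ with $A_3$. Put $\gamma=\tau(A_1^2A_4^2)=\tau(A_2^2A_3^2)$. All terms of $\sum_{a<b}\tau(A_1^2X_{ab}^2)=\kappa\alpha$ are nonnegative, and $\binom{N-2}2$ of them equal $\gamma$. Hence $\gamma\le6\alpha^2$.

For signs $s,t$, the matrix $(A_1+sA_2+tA_3+stA_4)/2$ is conjugate to $X_{12}$. So is $(A_i\pm A_j)/\sqrt2$ for each of the four pairs sharing an index. The second fact shows that the six words containing each member of such a pair twice have total trace $2\beta$. Expanding the fourth power in the first fact and averaging over signs gives
$$16\beta=4\beta+8\beta+12\gamma+\Omega,$$
where $\Omega$ sums the traces of the 24 orderings of $A_1,\dots,A_4$.

Each ordering becomes $A_1A_4A_2A_3$ after at most six exchanges of neighbors, and $|\tau(A_1A_4A_2A_3)|\le\gamma$ by Cauchy–Schwarz. Each commutator is zero or $\pm X_{ab}$, so by Hölder's inequality an exchange changes the trace by at most $\sqrt{\alpha\beta}$. Thus $4\beta\le36\gamma+144\sqrt{\alpha\beta}$, and
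$$\beta\le C(\alpha^2+\alpha).$$

*2) Plane rotations:* The eigenvalues of $X_{12}$ lie in $i\mathbb Z$. So $1-\mathbb E\tau\pi(R)$ is the fraction of them that are nonzero, which is at least $\alpha^2/\beta$. By (13),
$$\epsilon\ge c\sum_\pi\min\{1,\alpha_\pi\}\|f_\pi\|^2.\tag{14}$$

*3) Small rotations in all directions:* Let $K$ be antisymmetric with independent standard Gaussian entries above the diagonal. Put $\delta(t)=\Pr(f(e^{tK}O)\ne f(O))$, and let $i\nu$ be a uniformly chosen eigenvalue of $d\pi(K)$. Then $\mathbb E\nu^2=\kappa$. Wick's formula and Cauchy–Schwarz give $\mathbb E\nu^4\le3\kappa^2$.

For $t\le1/N$ we have $\mathbb E(1-\cos t\nu)\le2\min\{1,\alpha\}$, so $\delta(t)\le C\epsilon$ by (13) and (14). Since $\delta(mt)\le m\delta(t)$ for positive integers $m$, it follows that $\delta(t)\le C\sqrt N\epsilon$ for $0\le t\le N^{-1/2}$.

On the other hand, $\nu^2\ge(N-1)/2$ with probability at least $1/12$. So the average of $\mathbb E(1-\cos t\nu)$ over this range of $t$ is at least $c$, for every nontrivial $\pi$. By (13), the average of $\delta(t)$ is at least $c\operatorname{Var}f$. ∎

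### C. Proof of Theorem 4

We show that
$$q_{r-2}-q_r\ge c\,q_r(1-q_r)/\sqrt r\qquad(3\le r<\min\{n_1,n_2\}).\tag{15}$$
Let $f(U,W)$ indicate success for the sign $UW^T$. By independence,
$$q_r(1-q_r)\le\mathbb E\operatorname{Var}(f\mid W)+\mathbb E\operatorname{Var}(f\mid U).$$
We bound the first term. The second is handled identically.

Let $\mathcal W$ be a uniform subspace of dimension $N=\min\{2r,n_1\}$ containing the columns of $U$. We claim that
$$\mathbb E\operatorname{Var}(f\mid W)\le2\,\mathbb E\operatorname{Var}(f\mid\mathcal W,W).\tag{16}$$
This is clear if $N=n_1$. Otherwise fix $W$, and realize $\mathcal W$ as the span of $2r$ Gaussian vectors, the first $r$ of which span the columns of $U$. The conditional expectations of a centered function of $\mathcal W$ given the two halves are orthogonal and have equal norms. So the maximal correlation between $U$ and $\mathcal W$ is at most $1/\sqrt2$, which gives (16).

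As $N>r$, the group $SO(\mathcal W)$ acts transitively on $r$-frames in $\mathcal W$. Lemma 4 bounds the right side of (16) by
$$C\sqrt r\,\Pr\big(f(RU,W)\ne f(U,W)\big),$$
where $R$ rotates a uniform plane of $\mathcal W$.

The image of this plane under $U^T$ is a uniform plane in $\mathbb R^r$, independent of $(U,W)$. Let $Q$ project onto its orthogonal complement. Then $UQW^T=RUQW^T$ is a uniform sign of rank $r-2$ lying below both $UW^T$ and $RUW^T$. If these two have different outcomes, then by Lemma 3 the smaller sign succeeds while one of them fails. This has probability at most $2(q_{r-2}-q_r)$, proving (15).

Within its range, (15) gives
$$1-q_{r-2}\le(1-c/\sqrt r)(1-q_r)\quad(r\le r_*),\qquad q_r\le\frac{q_{r-2}}{1+c/\sqrt r}\quad(r>r_*).$$
At least $(s-4)/2$ such steps fit between $r_*$ and $r_*\pm s$, each with $r\le r_*+s$. Iterating proves the theorem. ∎

The order $\sqrt{r_*}$ cannot be reduced in general. Suppose only the $(1,1)$ entry of an $n\times n$ matrix is missing. By the subgradient condition, success is almost surely equivalent to
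$$|(UW^T)_{11}|<\|(I-UU^T)e_1\|\,\|(I-WW^T)e_1\|.$$
At rank $n-\lceil x\sqrt n\rceil$, with $x>0$, the probability of this event tends to $2\Phi(x)-1$.

## VI. Conclusion

For a uniformly distributed signal subspace, trace minimization has a transition of width $O(\sqrt w)$ under every linear noise model. The proof uses only monotonicity and rotational invariance. Among all monotone properties with a given threshold, meeting a circular cone gives the slowest transition as $w\to\infty$.

Particular noise models may have much narrower transitions than our bounds guarantee, and it would be useful to characterize them. Other open questions are to locate $k_*$ for a general noise model without simulation, and to decide whether circular cones are exactly extremal in each finite dimension.
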